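\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathtools}

\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{crl}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\begin{document}

\title{A Short Proof of the Guarantees for Discrete-Time\\
Linear Reduced Order Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A predictive controller that plans with a reduced order model must leave a margin for the error of that model. Lorenzetti, McClellan, Farhat, and Pavone constructed such margins for discrete-time linear systems under output feedback. They proved that the full order system meets its constraints, given stable error dynamics, bounded disturbances and initial error, an admissible nominal trajectory, and a planning problem that is initially and recursively feasible. This work gives a shorter proof, for the same controller and exactly the same margins. Its only lemma is an induction whose step takes one line, and it needs no observability argument or series estimate. The same lemma gives their robust stability and setpoint tracking theorems. For these, the nominal state and input need only converge, with no exponential rate.
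\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{educed} order models make model predictive control (MPC) \cite{RMD} affordable for plants with very many states, such as discretized partial differential equations. The optimizer then constrains a surrogate, and a separate argument must show that the plant obeys the constraints too. The usual argument bounds the gap between the two systems and tightens the constraints by that amount.

Several such bounds are known. A scalar error recursion is propagated inside the optimizer in \cite{Loehning}, while \cite{Koegel,Setpoint} compute margins offline from linear programs that contain the full order model. The reduced order MPC (ROMPC) scheme of Lorenzetti, McClellan, Farhat, and Pavone \cite{LMFP}, which builds on \cite{Bounds}, covers the recent past by linear programs of reduced size and the remote past by a norm estimate. More recently, input-dependent bounds have been derived from differential inequalities for linear \cite{Koehler} and nonlinear \cite{Pabon} plants. These concern other controllers and do not establish the margins of \cite{LMFP}.

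The central guarantee for ROMPC is robust constraint satisfaction \cite[Theorem~2]{LMFP}.\footnote{Results and sections of \cite{LMFP} are numbered as in its arXiv version.} The only proof of it that we know is the one shared by \cite{LMFP} and \cite{Bounds}. That proof is elementary, but has several stages: a tightening lemma, two propositions that rest on observability, and a term-by-term estimate of the whole history of the error. Stability and tracking \cite[Theorems~1 and~3]{LMFP} are then treated with a second closed-loop model and a second estimate.

{\em Statement of Contributions:} We derive all three theorems from one inequality, Lemma~\ref{lem:main}. The idea is to bound the error together with all of its future free responses. This stronger statement reproduces itself in one time step, and one instance of it is exactly the norm term in the margin of \cite{LMFP}. It yields constraint satisfaction under the conditions listed in the abstract (Theorem~\ref{thm:con}). Another instance yields stability and tracking when the error dynamics are stable, the disturbances are bounded, and the nominal state and input converge (Theorem~\ref{thm:stab}).

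The controller, the margins, and the division into recent and remote past are due to \cite{Bounds,LMFP}, as is the use of the linear program in the proof. Our lemma combines two familiar devices: the scalar error recursion, used for ROMPC in \cite{Loehning}, and the measurement of a vector by its entire orbit, as in the norm of Rota and Strang \cite{RS}. The passage to the limit in Theorem~\ref{thm:stab} is the standard asymptotic gain argument for input-to-state stable systems \cite{JW}.

{\em Organization:} Sections~\ref{sec:prob} and~\ref{sec:rompc} recall the models and the controller. Section~\ref{sec:bounds} defines the margins and states the lemma and the main theorem. Section~\ref{sec:stab} covers stability and tracking, and Section~\ref{sec:compare} compares the two proofs. The Appendix contains complete proofs, which invoke no result of the works above.

\section{Problem Formulation} \label{sec:prob}
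The setting is that of \cite{LMFP}. We write $(a,b)$ for a stacked column vector and read vector inequalities entrywise.

\subsection{Full Order Model}
The plant, or full order model (FOM), is
\begin{equation} \label{eq:fom}
\begin{split}
x^f_{k+1} &= A^f x^f_k + B^f u_k + B^f_w w_k, \\
y_k &= C^f x^f_k + v_k, \quad z_k = H^f x^f_k.
\end{split}
\end{equation}
The disturbance $\omega_k \coloneqq (w_k,v_k)$ is an arbitrary sequence in a compact polytope $\Omega \coloneqq \mathcal{W}\times\mathcal{V}$. The constraints are
\begin{equation} \label{eq:con}
\begin{split}
z_k &\in \mathcal{Z} \coloneqq \{z \mid H_z z \le b_z\}, \\
u_k &\in \mathcal{U} \coloneqq \{u \mid H_u u \le b_u\},
\end{split}
\end{equation}
where $\mathcal{Z}$ and $\mathcal{U}$ are compact and contain the origin.

\subsection{Reduced Order Model}
Take $V,W \in \mathbb{R}^{n^f\times n}$ with $W^TV$ invertible, and put $\Pi \coloneqq (W^TV)^{-1}W^T$. The reduced order model (ROM) has matrices
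\begin{equation*}
A = \Pi A^f V, \quad B = \Pi B^f, \quad C = C^f V, \quad H = H^f V.
\end{equation*}
A \textit{ROM trajectory} is a sequence $r_k = (\bar{x}_k,\bar{u}_k)$ with $\bar{x}_{k+1} = A\bar{x}_k + B\bar{u}_k$. With $F \coloneqq \operatorname{diag}(H_zH,\,H_u)$ and $b \coloneqq (b_z,b_u)$, the conditions $H\bar{x}_k \in \mathcal{Z}$ and $\bar{u}_k \in \mathcal{U}$ together read $Fr_k \le b$.

\section{Reduced Order Model Predictive Control} \label{sec:rompc}

\subsection{Control Scheme}
Given gains $K$ and $L$, the controller runs a simulated ROM, an estimator, and a feedback law:
\begin{equation} \label{eq:ctrl}
\begin{split}
\bar{x}_{k+1} &= A\bar{x}_k + B\bar{u}_k, \\
\hat{x}_{k+1} &= A\hat{x}_k + Bu_k + L(y_k - C\hat{x}_k), \\
u_k &= \bar{u}_k + K(\hat{x}_k - \bar{x}_k).
\end{split}
\end{equation}
Before a switching time $k_0$, a startup controller supplies $u_k$ and the last equation determines $\bar{u}_k$. From $k_0$ on, $\bar{u}_k$ is the first input of a solution to an optimal control problem (OCP). The OCP minimizes a quadratic cost over $N$-step ROM trajectories that start at $\bar{x}_k$, end in a terminal set, and satisfy $Fr \le b-\Delta$ at each step. The margin $\Delta$ is defined in Section~\ref{sec:bounds}.

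By the definition of the scheme \cite[Section~III-B]{LMFP}, the OCP is recursively feasible.\footnote{It suffices that every $\bar{x}$ in the terminal set has an input $\bar{u}$ with $F(\bar{x},\bar{u}) \le b-\Delta$ and $A\bar{x}+B\bar{u}$ in that set. One then deletes the first step of a feasible plan and appends this one.} Feasibility at $k_0$ therefore gives
\begin{equation} \label{eq:tight}
Fr_k \le b - \Delta \quad \text{for all } k \ge k_0.
\end{equation}

\subsection{Closed-Loop Error Dynamics}
Let $e \coloneqq x^f - V\bar{x}$, $d \coloneqq \hat{x} - \bar{x}$, and $\epsilon \coloneqq (e,d)$. Then $u = \bar{u} + Kd$ and $y - C\hat{x} = C^fe - Cd + v$. Substitution in \eqref{eq:fom} and \eqref{eq:ctrl} gives, both before and after $k_0$,
\begin{equation} \label{eq:err}
\epsilon_{k+1} = A_\epsilon \epsilon_k + g_k, \quad g_k \coloneqq B_\epsilon r_k + G_\epsilon \omega_k,
\end{equation}
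where $G_\epsilon = \operatorname{diag}(B^f_w,\,L)$ and
\begin{equation*}
\begin{split}
A_\epsilon &= \begin{bmatrix} A^f & B^fK \\ LC^f & A+BK-LC \end{bmatrix}, \\
B_\epsilon &= \begin{bmatrix} A^fV - VA & B^f - VB \\ 0 & 0 \end{bmatrix}.
\end{split}
\end{equation*}
These are the matrices of \cite[Section~IV-A]{LMFP}, written there in terms of $P_\perp = I - V\Pi$. Since also $z = H\bar{x} + H^fe$, the constraints \eqref{eq:con} are equivalent to
\begin{equation} \label{eq:goal}
Fr_k + E\epsilon_k \le b, \quad E \coloneqq \operatorname{diag}(H_zH^f,\,H_uK).
\end{equation}

Fix a positive definite matrix $G$. We write $\lVert x\rVert_G = \sqrt{x^TGx}$ and use the same symbol for the induced matrix norm.

\begin{ass} \label{ass:stable}
The constants $M \ge 1$ and $\gamma \in (0,1)$ satisfy $\lVert A_\epsilon^i \rVert_G \le M\gamma^i$ for every $i \ge 0$.
\end{ass}

Such constants exist exactly when $A_\epsilon$ is Schur stable. Any valid choice of $(G,M,\gamma)$ is allowed below.

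\section{Error Bounds for Constraint Tightening} \label{sec:bounds}

\subsection{Defining the Margin}
We recall the construction of \cite[Section~VI]{LMFP}. Fix $\eta \ge 0$ and integers $\tau \ge 1$ and $\bar{i} \ge n-1$, with $\underline{k} \coloneqq k_0 - 2\tau \ge 0$. Let $\bar{\mathcal{X}}$ be the smallest closed coordinate box containing the initial state $\bar{x}_0$ of every ROM trajectory with $\bar{u}_0,\dots,\bar{u}_{\bar{i}-1} \in \mathcal{U}$ and $H\bar{x}_0,\dots,H\bar{x}_{\bar{i}} \in \mathcal{Z}$. Put
\begin{gather}
C_r \coloneqq \sup_{r \in \bar{\mathcal{X}}\times\mathcal{U}} \lVert B_\epsilon r\rVert_G, \quad
C_\omega \coloneqq \sup_{\omega\in\Omega} \lVert G_\epsilon\omega\rVert_G, \nonumber \\
\Delta^{(1)} \coloneqq M\gamma^\tau\Big(\gamma^\tau\eta + \frac{C_r + C_\omega}{1-\gamma}\Big). \label{eq:D1}
\end{gather}
For a vector $\theta$, let $\Delta^{(2)}(\theta)$ be the value of the linear program
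\begin{equation} \label{eq:D2}
\begin{split}
\sup \quad & \theta^T \sum_{j=0}^{\tau-1} A_\epsilon^{\tau-1-j}(B_\epsilon r_j + G_\epsilon\omega_j) \\
\text{subject to} \quad & r_{-\tau},\dots,r_{\tau-1} \text{ is a ROM trajectory}, \\
& \bar{x}_j \in \bar{\mathcal{X}}, \;\; Fr_j \le b, \quad -\tau \le j < \tau, \\
& \omega_j \in \Omega, \quad 0 \le j < \tau.
\end{split}
\end{equation}
The margin $\Delta$, denoted $(\Delta_z,\Delta_u)$ in \cite{LMFP}, has one entry for each row $\theta^T$ of $E$, namely
\begin{equation} \label{eq:D}
\lVert \theta^TG^{-1/2}\rVert_2\,\Delta^{(1)} + \Delta^{(2)}(\theta).
\end{equation}
We allow suprema to equal $+\infty$, with $0\cdot\infty = 0$ (see Remark~\ref{rem:finite}). The following condition is Assumptions~4 and~5 of \cite{LMFP}.

\begin{ass} \label{ass:start}
$Fr_k \le b$ for all $k \ge \underline{k}$, and $\lVert\epsilon_{\underline{k}}\rVert_G \le \eta$.
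\end{ass}

\subsection{Summary of Approach}
The linear program accounts for the last $\tau$ inputs to \eqref{eq:err}. What remains of $\epsilon_k$ is the single vector $A_\epsilon^\tau\epsilon_{k-\tau}$, so the task is to bound its norm by $\Delta^{(1)}$.

Two obvious shortcuts fail. An induction on $\lVert\epsilon_k\rVert_G$ does not close, because $\lVert A_\epsilon\rVert_G$ may exceed one. Bounding $\lVert\epsilon_{k-\tau}\rVert_G$ first and then applying $A_\epsilon^\tau$ gives $M^2$ where \eqref{eq:D1} has $M$. Both obstacles disappear if the induction carries all powers of $A_\epsilon$ at once.

\begin{lem}[Free Response Bound] \label{lem:main}
Let Assumption~\ref{ass:stable} hold. If $\zeta_{k+1} = A_\epsilon\zeta_k + h_k$ and $\lVert h_k\rVert_G \le c$ for all $k \ge \ell$, then for all $k \ge \ell$ and $i \ge 0$,
\begin{equation*}
\lVert A_\epsilon^i\zeta_k\rVert_G \le M\gamma^i s_k, \quad
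s_k \coloneqq \gamma^{k-\ell}\lVert\zeta_\ell\rVert_G + \frac{c}{1-\gamma}.
\end{equation*}
\end{lem}

\subsection{Robust Constraint Satisfaction}
The case $i=\tau$ of the lemma gives the main result.

\begin{thm}[Robust Constraint Satisfaction] \label{thm:con}
Let Assumptions~\ref{ass:stable} and~\ref{ass:start} hold, and let the recursively feasible OCP with margin \eqref{eq:D} be feasible at $k_0$. Then, for every disturbance sequence in $\Omega$, the FOM satisfies \eqref{eq:con} at every time $k \ge k_0$.
\end{thm}

\begin{rem}[Hypotheses]
Theorem~\ref{thm:con} contains \cite[Theorem~2]{LMFP}. The statement there leaves the stability of $A_\epsilon$ and the bound on $\epsilon_{\underline{k}}$ implicit. They enter through the constants $M$, $\gamma$, and $\eta$ in the margin, and both are listed in \cite[Theorem~1]{Bounds}. The controllability, observability, and cost assumptions \cite[Assumptions~2 and~3]{LMFP} are not used in our proof.
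\end{rem}

\begin{rem}[Finite Margins] \label{rem:finite}
The proof does not need to show that $\Delta$ is finite, since an infinite entry makes the OCP infeasible. Finiteness still matters to the designer, and it holds when $(A,H)$ is observable, as in \cite{LMFP}. Indeed, because $\bar{i} \ge n-1$, the state $\bar{x}_0$ is then a linear function of $\bar{u}_0,\dots,\bar{u}_{\bar{i}-1}$ and $H\bar{x}_0,\dots,H\bar{x}_{\bar{i}}$. Hence $\bar{\mathcal{X}}$ is compact, and every supremum above is taken over a bounded set.
\end{rem}

\section{Stability and Constant Setpoint Tracking} \label{sec:stab}
The state $\xi \coloneqq (x^f,\hat{x})$ needs no model of its own, because
\begin{equation} \label{eq:xi}
\xi = \epsilon + Jr, \quad Jr \coloneqq (V\bar{x},\bar{x}).
\end{equation}
Call $(\xi_\infty,r_\infty)$ a \textit{steady state} if it is a constant solution of \eqref{eq:fom} and \eqref{eq:ctrl} with $\omega = 0$. The origin is a steady state. So is the target constructed in \cite[Section~VII]{LMFP} for tracked variables $Tz$. Its defining equations say that the FOM, the estimator, and the simulated ROM are at rest, that the feedback law holds, and that $TH^fx^f_\infty$ equals the setpoint. The case $i=0$ of Lemma~\ref{lem:main} treats all steady states together.

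\begin{thm}[Robust Stability and Tracking] \label{thm:stab}
Let Assumption~\ref{ass:stable} hold, let $(\xi_\infty,r_\infty)$ be a steady state, and let $r_k \to r_\infty$. Then, for every disturbance sequence in $\Omega$,
\begin{equation} \label{eq:limit}
\limsup_{k\to\infty}\, \lVert \xi_k - \xi_\infty\rVert_G \le \frac{MC_\omega}{1-\gamma}.
\end{equation}
Thus $\xi_k$ converges to a compact ball about $\xi_\infty$, and $Tz_k$ converges to a compact set containing $TH^fx^f_\infty$.
\end{thm}

\begin{crl}[Disturbance Free Case] \label{crl:free}
If also $\Omega = \{0\}$, then $\xi_k \to \xi_\infty$ and $Tz_k \to TH^fx^f_\infty$. Suppose further that the simulated ROM is stable under the OCP, in the sense that $\sup_{k\ge k_0}\lVert r_k - r_\infty\rVert_2 \to 0$ as $\bar{x}_{k_0} \to \bar{x}_\infty$. Then $(\xi_\infty,\bar{x}_\infty)$ is also Lyapunov stable for the closed loop.
\end{crl}

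In \cite{LMFP} the OCP is designed to stabilize the simulated ROM exponentially, in both state and input. This is required in Section~III-B of that paper and is used in its proofs. Theorem~\ref{thm:stab} and Corollary~\ref{crl:free} therefore contain its Theorems~1 and~3 and its Corollaries~1 and~2. In a given norm the radius \eqref{eq:limit} is no larger than the one found there, where $\gamma$ is replaced by the maximum of $\gamma$ and the decay factor of $r_k$.

\section{Comparison of the Proofs} \label{sec:compare}
Table~\ref{tab:compare} lists the steps of \cite{LMFP} that are removed or replaced. The steps that remain common to both proofs unwind the definition of $\Delta$: the actual trajectory is a candidate in each supremum, the Cauchy--Schwarz inequality supplies the factor in \eqref{eq:D}, and the margin cancels when two inequalities are added. The controller and its margins are unchanged, so the computations reported in \cite{LMFP} are unaffected.

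\begin{table}[htbp]
\caption{Steps Removed or Replaced}
\label{tab:compare}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|p{0.58\columnwidth}|p{0.29\columnwidth}|}
\hline
Step in \cite{LMFP} & In this work \\ \hline
Compactness of $\bar{\mathcal{X}}$ via the observability matrix, and finiteness of $C_r$ & Not needed \\ \hline
Expansion of the whole error history, three-part norm bound, and re-indexed geometric series & Lemma~\ref{lem:main}, $i=\tau$ \\ \hline
Separate closed-loop models for $\xi$ and $\xi-\xi_\infty$ & Identity \eqref{eq:xi} \\ \hline
Second expansion, exponential rate for $r_k$, and convolution of two geometric sequences & Lemma~\ref{lem:main}, $i=0$ \\ \hline
\end{tabular}
\end{table}

\section{Conclusion}
Under the conditions used in \cite{LMFP}, the three discrete-time guarantees for linear ROMPC follow from one induction on one error system, with no loss in the constants. Observability is needed in this analysis only to ensure finite margins, and no rate of nominal convergence is needed.

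{\em Future Work:} The continuous-time margins of \cite[Section~VIII]{LMFP} rely on a quadrature whose error is not bounded there or here. An exact version would have to control that error and the behavior of the simulated ROM between samples.

\appendix

\begin{IEEEproof}[Proof of Lemma \ref{lem:main}]
There is nothing to prove if $c=\infty$. Otherwise use induction on $k$, for all $i$ simultaneously. The case $k=\ell$ follows from Assumption~\ref{ass:stable}. For the step, $A_\epsilon^i\zeta_{k+1} = A_\epsilon^{i+1}\zeta_k + A_\epsilon^ih_k$ and $s_{k+1} = \gamma s_k + c$, so
\begin{equation*}
\lVert A_\epsilon^i\zeta_{k+1}\rVert_G \le M\gamma^{i+1}s_k + M\gamma^ic = M\gamma^is_{k+1}.
\end{equation*}
\end{IEEEproof}

\vspace{\baselineskip}
\begin{IEEEproof}[Proof of Theorem \ref{thm:con}]
By Assumption~\ref{ass:start}, each $\bar{x}_j$ with $j \ge \underline{k}$ starts a ROM trajectory that obeys $Fr \le b$. Hence $r_j \in \bar{\mathcal{X}}\times\mathcal{U}$ and $\lVert g_j\rVert_G \le C_r + C_\omega$. Fix $k \ge k_0$ and a row $\theta^T$ of $E$. Taking $\tau$ steps of \eqref{eq:err} gives
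\begin{equation*}
\theta^T\epsilon_k = \theta^TA_\epsilon^\tau\epsilon_{k-\tau} + \theta^T\sum_{j=0}^{\tau-1}A_\epsilon^{\tau-1-j}g_{k-\tau+j}.
\end{equation*}
Since $k-\tau \ge \underline{k}+\tau$, Lemma~\ref{lem:main} with $\ell=\underline{k}$ and $i=\tau$ gives $\lVert A_\epsilon^\tau\epsilon_{k-\tau}\rVert_G \le \Delta^{(1)}$. By Cauchy--Schwarz, the first term is at most $\lVert\theta^TG^{-1/2}\rVert_2\Delta^{(1)}$. Since $k-2\tau \ge \underline{k}$, the shifted sequences $r_{k-\tau+j}$ and $\omega_{k-\tau+j}$ are feasible in \eqref{eq:D2}, so the second term is at most $\Delta^{(2)}(\theta)$. Thus $E\epsilon_k \le \Delta$, and adding \eqref{eq:tight} gives \eqref{eq:goal}.
\end{IEEEproof}

\vspace{\baselineskip}
\begin{IEEEproof}[Proof of Theorem \ref{thm:stab}]
Let a tilde denote deviation from the steady state, and put $\sigma_\ell \coloneqq \sup_{j\ge\ell}\lVert B_\epsilon\tilde{r}_j\rVert_G$. The steady state solves \eqref{eq:err} with $\omega=0$, so $\tilde{\epsilon}_{k+1} = A_\epsilon\tilde{\epsilon}_k + B_\epsilon\tilde{r}_k + G_\epsilon\omega_k$. By \eqref{eq:xi} and Lemma~\ref{lem:main} with $i=0$, for $k \ge \ell \ge k_0$,
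\begin{equation} \label{eq:iss}
\lVert\tilde{\xi}_k\rVert_G \le \lVert J\tilde{r}_k\rVert_G + M\Big(\gamma^{k-\ell}\lVert\tilde{\epsilon}_\ell\rVert_G + \frac{\sigma_\ell + C_\omega}{1-\gamma}\Big).
\end{equation}
Let $k\to\infty$ and then $\ell\to\infty$ to obtain \eqref{eq:limit}. The compact set for $Tz_k$ is the image of the ball under $\xi \mapsto TH^fx^f$.
\end{IEEEproof}

\vspace{\baselineskip}
\begin{IEEEproof}[Proof of Corollary \ref{crl:free}]
Now $C_\omega=0$, so \eqref{eq:limit} gives convergence. For stability take $\ell=k_0$ in \eqref{eq:iss}, with $\tilde{\epsilon}_{k_0} = \tilde{\xi}_{k_0} - J\tilde{r}_{k_0}$. As $(\xi_{k_0},\bar{x}_{k_0}) \to (\xi_\infty,\bar{x}_\infty)$, both $\tilde{r}_k$ and the right side of \eqref{eq:iss} tend to zero uniformly in $k \ge k_0$.
\end{IEEEproof}

\end{document}
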